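# On the Price of Full Load in Planar Cellular Networks with Few Subbands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the load-coupling model of a cellular downlink, transmission energy is minimized by running every cell at full load with one power. We ask how much rate this operating point gives up against an arbitrary schedule of users and powers, and how much is recovered by dividing the spectrum into $K$ fully loaded subbands. We consider planar networks with path-loss exponent above two and nearest base station association. Schedules treat interference as noise and have a fixed maximum spectral efficiency. Let $\Delta$ bound the ratio of the longest to the shortest serving distance. We prove that, for large $\Delta$, the worst-case loss factor is $\Theta(\log\Delta/K)$ when $1\le K\le\log\Delta/\log^*\Delta$, and $O(\log^*\Delta)$ for larger $K$, whatever the numbers of cells and users. The upper bound is constructive, and its energy per nat is at most twice that of any schedule for the original demand. The lower bound holds for base stations equally spaced on a line. As a consequence, a schedulable demand can exceed the spectral-radius limit of the load-coupling model by a factor of order $\log\Delta$, and by no more.

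## I. Introduction

Reducing the transmission energy of a cellular network is difficult because the cells interfere with one another. The load-coupling model makes the problem tractable by weighting the interference of each cell with its load, the fraction of resource units that it uses [2]. In this model a demand admits a load exactly when a certain spectral radius is below one [3]; see [4] for a general spectral theory. Ho, Yuan, Lei and Sun [1] proved that energy is minimized at full load, and gave an iterative algorithm for the corresponding powers.

The solution of [1] is simple to deploy, since each base station transmits all the time at one power. Its optimality, however, is relative to the model. A scheduler can vary the powers across resource units and serve each user when its interference is low. Fractional frequency reuse [5] lies between these two options, with a few subbands that each have their own powers.

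Previous work does not quantify the worst-case performance of a few subbands. Carathéodory-type results show that the optimum is attained with a number of subbands linear in the size of the network [6], [7]. Always-active operation and periodic scheduling are compared in [8] for base stations with a minimum separation.

The closest worst-case results concern link scheduling at a prescribed signal-to-interference-and-noise ratio (SINR). Fanghänel, Kesselheim and Vöcking [9] relate an interference measure to the optimal schedule length within a factor $O(\log\Delta)$. Our upper bound for $K=1$ is a counterpart of their result. Kesselheim [10], [11] gives a one-sided sufficient condition for a set of links to be feasible. Halldórsson and Tonoyan show that conflict graphs capture feasibility within a factor $\Theta(\log^*\Delta)$ [12], and within a doubly logarithmic factor under rate control [13]. These schedules put conflicting links in different slots, so the number of slots grows with the number of users in a cell.

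Three questions thus arise. First, is the spectral-radius limit a limit of the network, or only of the model? Second, how quickly does the loss of full load fall as subbands are added? Third, can the recovered rate be delivered without spending more energy per nat?

We answer them for planar networks with path-loss exponent above two and nearest base station association, against schedules of bounded spectral efficiency.

- Every schedulable demand, divided by $O(\log\Delta/K+\log^*\Delta)$, can be served by $K$ fully loaded subbands at no more than twice the interference-free energy (Section V-B, Theorem 1, with Lemma 1).
- For large $\Delta$ and $K\le\log_2\Delta$, some schedulable demand must be divided by $\Omega(\log\Delta/K)$, whatever widths, loads and powers the subbands use (Section VI-A, Theorem 2, with Lemma 4).
- Hence the worst-case loss is $\Theta(\log\Delta/K)$ for $K\le\log\Delta/\log^*\Delta$, and the largest spectral radius of a schedulable demand is $\Theta(\log\Delta)$ (Section VI-B, Theorem 3 and Corollary 1).

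To our knowledge, no such tradeoff was known. It does not follow from the usual grouping of links by length. That grouping reduces the loss in each subband by a factor $K$, but also leaves each group only $1/K$ of the spectrum. Our allocation lets every group use most of the subbands, and decides locally which ones it must avoid.

Section II gives the system model and Section III defines the loss. Section IV derives a necessary condition for scheduling and a sufficient condition for full load. Section V connects the two by a subband allocation, and Section VI proves tightness. Section VII concludes the paper.

*Notations:* Inequalities between vectors or matrices hold elementwise, and $\rho(\cdot)$ is the spectral radius. The logarithm is natural unless a base is shown. We write $\log^*\Delta$ for the number of applications of $\log_2$ that bring $\Delta$ to at most one. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the path-loss exponent and may change from line to line.

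## II. System Model

### A. Preliminaries

There are $n\ge2$ base stations at points $z_i\in\mathbb R^2$ and finitely many users at points $u_j\in\mathbb R^2$. The channel gain is $g_{ij}=|z_i-u_j|^{-\alpha}$ with $\alpha>2$, and the noise power is $\sigma^2>0$. Each user is served by a nearest base station, and $\mathcal J_i$ is the set of users of cell $i$. For $j\in\mathcal J_i$ we write $s_j=z_i$ and $\ell_j=|s_j-u_j|>0$. User $j$ has demand $r_j\ge0$, in nats per resource unit of the whole spectrum.

Let $\ell_{\min}=\min_j\ell_j$, and let $\delta_j$ be the distance from the base station of user $j$ to the nearest other base station. For $\Delta\ge2$, the network has *range at most $\Delta$* if
$$\ell_j\le\Delta\max\{\ell_{\min},\delta_j\}\quad\text{for all }j. \tag{1}$$
This holds whenever $\max_j\ell_j\le\Delta\ell_{\min}$. It also holds with $\Delta=2$ for a hexagonal layout with users inside the hexagons, however close they are to their base stations.

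### B. Load Coupling

The load $\mathbf x$ and the power $\mathbf p$ are related by the non-linear load coupling equation (NLCE)
$$x_i=f_i(\mathbf x;\mathbf r,\mathbf p)\triangleq\sum_{j\in\mathcal J_i}\frac{r_j}{\log\Big(1+\dfrac{p_ig_{ij}}{\sum_{i'\ne i}x_{i'}p_{i'}g_{i'j}+\sigma^2}\Big)}. \tag{2}$$
Cells without demand are silent and are omitted from (2). Let $\boldsymbol\Lambda(\mathbf r)$ have zero diagonal and off-diagonal elements $\lambda_{ii'}=\sum_{j\in\mathcal J_i}r_jg_{i'j}/g_{ij}$. We use two known facts.

**(F1)** For any $\mathbf p>\mathbf 0$, the NLCE has a solution $\mathbf x>\mathbf 0$ if and only if $\rho(\boldsymbol\Lambda(\mathbf r))<1$ [3, Theorem 1], [1, Lemma 1]. Such a demand is called *satisfiable*.

**(F2)** If $(\mathbf x,\mathbf p)$ solves the NLCE with $\mathbf 0<\mathbf x\le\mathbf 1$, then $(\mathbf 1,\mathbf p')$ solves it for some $\mathbf p'\le\mathbf p$ [1, Theorem 3].

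### C. Subbands and Schedules

A *$K$-band solution* for $\mathbf r$ consists of:

- widths $w_1,\dots,w_K>0$ with sum at most one;
- a split $\mathbf r=\sum_q\mathbf r^q$ with $\mathbf r^q\ge\mathbf 0$;
- for each band $q$, a solution $(\mathbf x^q,\mathbf p^q)$ of the NLCE for demand $\mathbf r^q/w_q$, with $\mathbf x^q\le\mathbf 1$.

Its energy is $\sum_qw_q(\mathbf x^q)^T\mathbf p^q$. It is at *full load* if every cell has load one in each band where it is not silent.

In a *slot*, each base station is silent or serves one of its users with an arbitrary power. A served user obtains the rate $\min\{\bar c,\log(1+\mathsf{SINR})\}$, computed from the actual powers in that slot. The constant $\bar c\ge1$ represents the highest modulation and coding scheme. A *schedule* is a probability distribution on finitely many slots, and its energy is its mean total power. The demand $\mathbf r$ is *schedulable* if some schedule gives every user $j$ a mean rate of at least $r_j$.

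Since $\log(1+\gamma)\le\gamma$, every schedule for $\mathbf r$ has energy at least
$$E_0(\mathbf r)\triangleq\sigma^2\sum_jr_j\ell_j^\alpha. \tag{3}$$

## III. Rate Loss Problem

The *loss* $\Gamma_K(\Delta)$ is the infimum of the numbers $\Gamma>0$ with the following property: in every network of range at most $\Delta$, the demand $\mathbf r/\Gamma$ has a $K$-band solution whenever $\mathbf r$ is schedulable. Our objective is to determine $\Gamma_K(\Delta)$ for fixed $\alpha$ and $\bar c$.

The cap $\bar c$ is needed, because otherwise time division with large powers would serve every demand. Some structure in the gains is also needed. Take two groups of $n/2$ single-user cells, where each user has gain one from its own base station and from the other group, and gain zero otherwise. Alternating the groups serves the demand $\bar c/2$ per user. The spectral radius of this demand is $\bar cn/4$, so one band loses a factor linear in $n$.

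## IV. Conditions for Scheduling and for Full Load

The *scale* of user $j$ is $t_j=\lfloor\log_2\ell_j\rfloor$. For an integer $t$, a *$t$-square* is a half-open square of the dyadic grid of side $2^t$. We say that user $j$ is *in* a set if its base station position $s_j$ belongs to that set.

### A. Congestion of a Schedulable Demand

The *congestion* of $\mathbf r$ is
$$\omega(\mathbf r)=\max_{t\in\mathbb Z}\ \max_{t\text{-squares }Q}\ \sum_{j:\ s_j\in Q,\ t_j\ge t}r_j .$$
Taking $t$ small shows that the total demand of each cell is at most $\omega(\mathbf r)$.

**Lemma 1.** *If $\mathbf r$ is schedulable, then $\omega(\mathbf r)\le\bar c+2\cdot3^\alpha$.*

*Proof:* Fix a $t$-square and a slot. Consider the served users in the square that have scale at least $t$. Let $p_j$ be the power used for user $j$, and let $P$ be the sum of these powers. For two such users, $|s_k-u_j|\le\ell_j+\sqrt2\,2^t\le3\ell_j$. Hence the SINR of user $j$ is at most $3^\alpha p_j/(P-p_j)$.

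At most one user has $p_j>P/2$, and its rate is at most $\bar c$. Every other user has rate at most $2\cdot3^\alpha p_j/P$. We sum over the users and average over the slots. ∎

### B. Exposure and Implementability of Full Load

Define $\phi_j(z)=(1+2^{-t_j}|z-s_j|)^{-\alpha}$. The *exposure* of a demand $\mathbf v$ is
$$\chi(\mathbf v)=\max_{k:\ v_k>0}\ \sum_{j:\ t_j\le t_k}v_j\phi_j(s_k),$$
with $\chi(\mathbf 0)=0$. This is a weighted form of Kesselheim's condition [10], [11].

We call $\mathbf v$ *$\theta$-sparse* if, for every $t$, the users of scale exactly $t$ in any $t$-square have total demand at most $\theta$. Clearly $\mathbf r$ is $\omega(\mathbf r)$-sparse. Two users $j,k$ of scale $t$ in one $t$-square satisfy $\phi_j(s_k)\ge3^{-\alpha}$. Therefore
$$\sum_{j:\ t_j=t_k}v_j\phi_j(s_k)\le\theta\ \text{ whenever }v_k>0\quad\Longrightarrow\quad\mathbf v\text{ is }3^\alpha\theta\text{-sparse}. \tag{4}$$
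Lemma 5 in the Appendix collects the sums that sparsity controls.

The next lemma extends Kesselheim's feasibility argument to the NLCE and adds an energy bound. The estimate (6) is adapted from his analysis; compare [11, Observation 2].

**Lemma 2.** *There is $c>0$ such that the following holds for $0<\epsilon\le1$. If $\chi(\mathbf v)\le c\epsilon$, then the NLCE for demand $\mathbf v$ has a full-load solution with energy at most $(1+\epsilon)E_0(\mathbf v)$.*

*Proof:* Discard the users with $v_j=0$ and write $\chi=\chi(\mathbf v)$. By nearest association, $|s_k-u_j|\ge\ell_j$, so $2^{t_j}+|s_j-s_k|\le3|s_k-u_j|$. This gives
$$\ell_j^\alpha|s_k-u_j|^{-\alpha}\le6^\alpha\phi_j(s_k). \tag{5}$$

Define a matrix and a vector, indexed by users, by $A_{jk}=6^\alpha v_j\phi_j(s_k)$ and $b_j=\sigma^2v_j\ell_j^\alpha$. Write $\mathbf A=\mathbf U+\mathbf V$, where $\mathbf U$ holds the elements with $t_j\le t_k$ and $\mathbf V$ holds those with $t_j>t_k$. The column sums of $\mathbf U$ are at most $6^\alpha\chi$, and $\mathbf V$ is nilpotent.

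*Product bound:* We claim that, for $t_l\le t_j$,
$$\phi_j(s_l)\phi_l(s_k)\le2^\alpha\phi_j(s_k)\big(\phi_l(s_k)+\phi_l(s_j)\big). \tag{6}$$
Put $y=|s_j-s_l|$ and $y'=|s_l-s_k|$. The larger of these is at least $|s_j-s_k|/2$. If $y\ge y'$, then $\phi_j(s_l)\le2^\alpha\phi_j(s_k)$, and (6) follows. If $y<y'$, then
$$(1+2^{-t_j}y)(1+2^{-t_l}y')\ge(1+2^{-t_j}y')(1+2^{-t_l}y),$$
since the difference is $(2^{-t_l}-2^{-t_j})(y'-y)\ge0$. The left side of (6) is then at most $2^\alpha\phi_j(s_k)\phi_l(s_j)$. This proves the claim.

The element $(\mathbf{VU})_{jk}$ is a sum over users $l$ with $t_l<t_j$ and $t_l\le t_k$. Applying (6) and the definition of $\chi$ at both $j$ and $k$, we get $\mathbf{VU}\le2\cdot12^\alpha\chi\,\mathbf A$. For small $c$ we thus have $4\mathbf{VU}\le\mathbf A$, and
$$(\mathbf I-2\mathbf V)(\mathbf I-2\mathbf U)=\mathbf I-2\mathbf A+4\mathbf{VU}\le\mathbf I-\mathbf A .$$
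For small $c$ both factors on the left have non-negative inverses, given by their Neumann series. Hence
$$\mathbf e=(\mathbf I-2\mathbf U)^{-1}(\mathbf I-2\mathbf V)^{-1}\mathbf b \tag{7}$$
is positive and satisfies $\mathbf e\ge\mathbf b+\mathbf{Ae}$.

*Energy:* By (4), $\mathbf v$ is $3^\alpha\chi$-sparse. Lemma 5(iii) with $T=t_j$ and $z=s_j$ gives $(\mathbf{Vb})_j\le C\chi b_j$. Together with the column sums of $\mathbf U$, this yields, for small $c$,
$$\mathbf 1^T\mathbf e\le(1-C\chi)^{-2}\,\mathbf 1^T\mathbf b\le(1+\epsilon)E_0(\mathbf v).$$

*Load:* Set $p_i=\sum_{j\in\mathcal J_i}e_j$. By (5) and $\mathbf e\ge\mathbf b+\mathbf{Ae}$,
$$e_j\ge v_j\ell_j^\alpha\Big(\sigma^2+\sum_{i'}p_{i'}g_{i'j}\Big),$$
where the sum includes the serving cell. Let $\gamma_j$ be the SINR of $j\in\mathcal J_i$ at full load. Then
$$\log(1+\gamma_j)\ge\frac{\gamma_j}{1+\gamma_j}=\frac{p_i\ell_j^{-\alpha}}{\sigma^2+\sum_{i'}p_{i'}g_{i'j}}\ge\frac{p_iv_j}{e_j}. \tag{8}$$
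Thus $f_i(\mathbf 1;\mathbf v,\mathbf p)\le\sum_{j\in\mathcal J_i}e_j/p_i=1$.

The map $\mathbf f$ is continuous and non-decreasing in the load, and positive at zero load. Its iterates from $\mathbf 1$ therefore decrease to a solution with $\mathbf 0<\mathbf x\le\mathbf 1$. By (F2), full load is attained with a power at most $\mathbf p$. ∎

## V. Subband Allocation

### A. Splitting the Demand

We now convert small congestion into small exposure in every band. The leading term below falls as $1/K^2$. One factor of $K$ pays for the smaller bandwidth, and the other is the gain in rate.

**Lemma 3.** *In a network of range at most $\Delta$, for every $K\ge1$, every demand has a split $\mathbf r=\sum_{q=1}^K\mathbf r^q$ with*
$$\chi(\mathbf r^q)\le\frac{C\,\omega(\mathbf r)}{K}\Big(\frac{\log\Delta}{K}+\log^*\Delta\Big)\quad\text{for all }q .$$

*Proof:* Discard the users without demand, normalize $\omega(\mathbf r)=1$, and let $m=\lceil\log_2\Delta\rceil$. We first record a consequence of (1):
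$$t_j<t_k-m\ \text{ and }j,k\text{ in different cells}\quad\Longrightarrow\quad|s_j-s_k|\ge2^{t_k-m}. \tag{9}$$
Indeed, $\ell_{\min}\le\ell_j<2^{t_k-m}\le\ell_k/\Delta$, so (1) forces $\delta_k\ge2^{t_k-m}$.

If $K<72$, put all the demand in one band and consider a user $k$. The scales from $t_k-m$ to $t_k$ contribute at most $C(m+1)$ to its exposure, by Lemma 5(i). At lower scales, its own cell contributes at most one. The other cells contribute at most $C$, by (9) and Lemma 5(ii). This proves the lemma for $K<72$, so we assume $K\ge72$ from now on.

*Step 1 (parameters).* Let
$$B=\min\{m,\lfloor K/72\rfloor\},\qquad L=\lceil m/B\rceil .$$
Then $BL\ge m$ and $L\le1+144m/K$. With $a=2/(\alpha-2)$, define
$$\tau_d=\min\{d-1,\lceil a\log_2d\rceil\},\qquad d\ge1 .$$
This sequence is unbounded, and
$$\sum_{d\ge1}2^{-(\alpha-2)\tau_d}\le\sum_{d\ge1}\big(2^{-(\alpha-2)(d-1)}+d^{-2}\big)\le C. \tag{10}$$

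As in the iterated-logarithm argument of [12], we group the indices $d$. Set $d_1=1$ and $d_{\nu+1}=\min\{d:\tau_d\ge d_\nu\}$. Then $d_{\nu+1}\ge d_\nu+1$ and $d_{\nu+1}>2^{(d_\nu-1)/a}$. After a number of terms that depends only on $\alpha$, these bounds give $d_{\nu+2}\ge2^{d_\nu}$. So the number $G$ of indices $\nu$ with $d_\nu\le B$ satisfies $1\le G\le C\log^*\Delta$. Finally, put $\eta=40G/K$.

*Step 2 (layers and pieces).* For $\beta\in\mathbb Z$, *layer* $\beta$ consists of the users with $\beta L\le t_j<(\beta+1)L$. In each $(\beta L)$-square, list the users of layer $\beta$ in Z-order, that is, by a depth-first traversal of the dyadic subsquares. The users in any one dyadic subsquare are then consecutive.

Lay their demands end to end and cut them into *pieces* of total demand $\eta$, the last piece being possibly smaller. A user whose demand is cut is replaced by copies at the same position. Each piece will be assigned to a single band. Because the users in a subsquare are consecutive, we have the following property.

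**(P)** A $t$-square with $t\le\beta L$, in which the users of layer $\beta$ have total demand $y$, meets at most $2+y/\eta$ pieces of that layer.

For a piece $\pi$ of layer $\beta$ and $t\ge\beta L$, let $N_t(\pi)$ be the union of the $t$-square containing $\pi$ and its eight neighbors. These sets increase with $t$. Any point outside $N_t(\pi)$ is at distance at least $2^t$ from the base stations of $\pi$.

*Step 3 (barred bands).* We process the layers from the highest to the lowest. Band $q$ is *barred* for a piece $\pi$ of layer $\beta$ in either of two cases:

- **(a)** For some $1\le d\le B$, a user of layer $\beta+d$ in $N_{(\beta+1)L+\tau_d}(\pi)$ is assigned to $q$.
- **(b)** The users of higher layers that are in the $(\beta L)$-square of $\pi$ and are assigned to $q$ have total demand above $\eta$.

We show that at most $K/2$ bands are barred. Let $y_d$ be the total demand of layer $\beta+d$ in $N_{(\beta+1)L+\tau_d}(\pi)$. Since $(\beta+1)L+\tau_d\le(\beta+d)L$, property (P) applies to the nine squares of this set. Rule (a) therefore bars at most $\sum_{d=1}^B(18+y_d/\eta)$ bands.

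For $d_\nu\le d<d_{\nu+1}$ we have $\tau_d\le d_\nu-1$. The users counted by these $y_d$ are thus all in $N_{(\beta+d_\nu)L}(\pi)$, and have scale at least $(\beta+d_\nu)L$. As the congestion is one, their total demand is at most nine. Hence $\sum_{d=1}^By_d\le9G$.

Rule (b) bars at most $1/\eta$ bands, again by the congestion bound. The number of barred bands is therefore at most
$$18B+\frac{9G+1}{\eta}\le\frac K4+\frac K4 .$$

*Step 4 (assignment within a layer).* For pieces $\pi,\pi'$ of layer $\beta$, let
$$H_{\pi\pi'}=\max_{k\in\pi}\sum_{j\in\pi'}r_j\phi_j(s_k).$$
The base stations of $\pi$ lie in one $(\beta L)$-square, and $t_j\ge\beta L$. So $\phi_j$ varies over them by a factor of at most $3^\alpha$. Applying Lemma 5(i) to the $L$ scales of the layer shows that every row sum of $\mathbf H$ is at most $CL$. Also, $H_{\pi\pi}\le\eta$.

Each piece has at least $K/2$ bands that are not barred. By Lemma 6 in the Appendix, we can assign one of them to each piece so that, for every user $k$ of the layer, with band $q$,
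$$\sum_{j\text{ in layer }\beta}r_j^q\phi_j(s_k)\le\theta\triangleq\eta+\frac{CL}{K}. \tag{11}$$
Here $r_j^q=r_j$ if $j$ is assigned to $q$, and $r_j^q=0$ otherwise. When all layers have been processed, (4) and (11) show that every $\mathbf r^q$ is $3^\alpha\theta$-sparse.

*Step 5 (exposure).* Fix a user $k$ of layer $\beta$, assigned to band $q$. We divide the users $j$ of band $q$ with $t_j\le t_k$ into four classes.

1. *Layer $\beta$.* These users contribute at most $\theta$, by (11).

2. *Layer $\beta-d$ with $1\le d\le B$.* Put $T=(\beta-d+1)L$. Then $t_j<T$. Band $q$ was not barred for the piece of $j$, so rule (a) gives $|s_j-s_k|\ge2^{T+\tau_d}$. By Lemma 5(ii), the layer contributes at most $C\theta2^{-(\alpha-2)\tau_d}$. By (10), the sum over $d$ is at most $C\theta$.

3. *Layers below $\beta-B$, other cells.* Here $t_j<(\beta-B)L\le t_k-m$. By (9) and Lemma 5(ii) with $T=t_k-m$ and $\tau=0$, the contribution is at most $C\theta$.

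4. *Layers below $\beta-B$, the cell of $k$.* Consider the lowest layer in which this cell uses band $q$. Its demand in that layer and band is at most $\theta$, by (11). Its demand in band $q$ over all higher layers is at most $\eta$, by rule (b). The contribution is at most $2\theta$.

Therefore $\chi(\mathbf r^q)\le C\theta\le C(G+L)/K$. Merging the copies of each user does not change the exposure. The bounds on $G$ and $L$ complete the proof. ∎

### B. Main Result: Rate and Energy with $K$ Subbands

**Theorem 1.** *There is $c>0$, depending only on $\alpha$, with the following property. Consider a network of range at most $\Delta$, an integer $K\ge1$, and $0<\epsilon\le1$. Every demand with*
$$\omega(\mathbf r)\le\frac{c\,\epsilon}{\log\Delta/K+\log^*\Delta}$$
*has a $K$-band solution at full load, with equal widths and with energy at most $(1+\epsilon)E_0(\mathbf r)$.*

*Proof:* Take the split of Lemma 3 and $w_q=1/K$. The demand $K\mathbf r^q$ of band $q$ has exposure at most $Cc\epsilon$, so Lemma 2 applies when $c$ is small. The energy is at most
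$$\sum_q\frac1K(1+\epsilon)E_0(K\mathbf r^q)=(1+\epsilon)E_0(\mathbf r).\qquad∎$$

**Remark 1.** The allocation uses only the positions and the demands, and needs no schedule as input. With $J$ users there are at most $J(K+1)$ pieces. The assignment in Lemma 6 and the solution of (7) take a number of real arithmetic operations polynomial in $J$ and $K$. They already give powers that serve the demand with load at most one. The iterative algorithm of [1] then lowers these powers to full load.

## VI. Tightness of the Tradeoff

### A. Base Stations on a Line

For an integer $m\ge1$, the *line network* has base stations at $(i,0)$ for $i=0,\dots,2^m-1$. Cell $i$ has users $(i,h)$ for $h=0,\dots,m$, located at the points $(i,2^h)$. Each user is served by its nearest base station, and the range is at most $2^m$. We consider the demand
$$r_{(i,h)}=\xi\,2^{-h}. \tag{12}$$

The following schedule uses powers that grow as an intermediate power of the link length, as in oblivious power control [14].

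**Lemma 4.** *For every $m$, the demand (12) with $\xi=1/550$ is schedulable.*

*Proof:* Let $\zeta=1/110$ and $P=\sigma^22^{\alpha m}$. Each base station independently serves its user $h$ with probability $\zeta2^{-h}$, using power $P2^{3h/2}$. Otherwise it is silent.

Condition on user $(i,h)$ being served. Its signal is at least $\sigma^2$. Suppose base station $i'\ne i$ serves its user $h+d$. Put $y=(i'-i)2^{-h}$ and $S_d=2^{3d/2}$. The interference from $i'$, divided by the signal, is
$$S_d(1+y^2)^{-\alpha/2}\le S_d/(1+y^2).$$
Truncate each such ratio at one, and let $Z$ be their sum. Using $\min\{1,x\}\le2x/(1+x)$ and bounding the sum over $i'\neq i$ by an integral,
$$\mathbb E Z\le\sum_{d\in\mathbb Z}\zeta2^{-h-d}\,2^h\int_{-\infty}^{\infty}\frac{2S_d\,dy}{1+S_d+y^2}
\le2\pi\zeta\Big(\sum_{d\le0}2^{d/2}+\sum_{d\ge1}2^{-d/4}\Big)<55\zeta=\frac12 .$$

By Markov's inequality, $Z<1$ with probability at least $1/2$. In that event no ratio is truncated, so the SINR is at least $1/2$ and the rate exceeds $0.4$. The mean rate is therefore at least $0.2\,\zeta2^{-h}=2^{-h}/550$. ∎

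The converse below does not even require the loads to be at most one.

**Theorem 2.** *Let $m\ge10$ and $1\le K\le m$. Suppose that the demand (12) has a split $\mathbf r=\sum_{q=1}^K\mathbf r^q$ such that every $\mathbf r^q/w_q$ is satisfiable, where $w_q>0$ and $\sum_qw_q\le1$. Then*
$$\xi\le2^{\alpha/2+4}\,K/m .$$

*Proof:* By (F1), each band has a solution $(\mathbf x^q,\mathbf p^q)$ of the NLCE. Put $e_i^q=x_i^qp_i^q$, with $e_i^q=0$ for a silent cell. For $j\in\mathcal J_i$, define
$$\gamma_j^q=\frac{e_i^qg_{ij}}{\sum_{i'\ne i}e_{i'}^qg_{i'j}+\sigma^2}.$$
If cell $i$ is not silent in band $q$, the SINR in (2) is $\gamma_j^q/x_i^q$. Since $\log(1+\gamma)\le\gamma$, equation (2) gives $\sum_{j\in\mathcal J_i}r_j^q/\gamma_j^q\le w_q$. Summing over these bands, we get
$$\sum_{h=0}^m\frac{\xi2^{-h}}{\max_q\gamma^q_{(i,h)}}\le1\quad\text{for every }i. \tag{13}$$

Fix $h$ with $4K\le2^h\le2^m$, and partition the base stations into blocks of $2^h$ consecutive ones. Let $y_i^q$ be the share of cell $i$ in the sum of $e^q_{i'}$ over its block, with $y_i^q=0$ if that sum is zero. In each block and band the shares add up to at most one. Hence the average of $\sum_qy_i^q$ over all cells is at most $K2^{-h}$. By Markov's inequality, at least half of the cells satisfy
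$$y_i^q\le2K2^{-h}\le\tfrac12\quad\text{for all }q .$$

All base stations in the block of $i$ are within distance $\sqrt2\,2^h$ of user $(i,h)$. For the cells just identified, it follows that
$$\gamma^q_{(i,h)}\le2^{\alpha/2}\frac{y_i^q}{1-y_i^q}\le2^{\alpha/2+2}K2^{-h}\quad\text{for all }q .$$
So term $h$ of (13), averaged over $i$, is at least $\xi/(2^{\alpha/2+3}K)$.

There are $m-\lceil\log_2K\rceil-1\ge m/2$ admissible values of $h$. Averaging (13) over $i$ completes the proof. ∎

**Remark 2.** The schedule of Lemma 4 needs no coordination, and every base station is active less than 2% of the time. Its advantage comes from strong interference being rare. The NLCE replaces interference by its mean, so it cannot represent this effect.

### B. Main Result: The Worst-Case Loss

**Theorem 3.** *Fix $\alpha>2$ and $\bar c\ge1$. There are constants $C_0,c_0>0$, depending only on $\alpha$ and $\bar c$, such that:*

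1. *For all $\Delta\ge2$ and $K\ge1$,*
$$\Gamma_K(\Delta)\le\Gamma\triangleq C_0\Big(\frac{\log\Delta}{K}+\log^*\Delta\Big).$$
*Moreover, if a schedule serves $\mathbf r$ with energy $E$ in a network of range at most $\Delta$, then $K$ fully loaded bands serve $\mathbf r/\Gamma$ with energy at most $2E/\Gamma$.*

2. *For all $\Delta\ge2^{10}$ and $1\le K\le\log_2\Delta$,*
$$\Gamma_K(\Delta)\ge c_0\,\frac{\log\Delta}{K}.$$

*In particular, $\Gamma_K(\Delta)=\Theta(\log\Delta/K)$ uniformly for $\Delta\ge2^{10}$ and $1\le K\le\log\Delta/\log^*\Delta$.*

*Proof:* By Lemma 1, $\omega(\mathbf r/\Gamma)\le(\bar c+2\cdot3^\alpha)/\Gamma$ for every schedulable $\mathbf r$. For large $C_0$, Theorem 1 applies with $\epsilon=1$. The resulting energy is at most $2E_0(\mathbf r)/\Gamma\le2E/\Gamma$, by (3).

For the second part, take the line network with $m=\lfloor\log_2\Delta\rfloor$ and the schedulable demand $\mathbf r$ of Lemma 4. If $\mathbf r/\Gamma'$ has a $K$-band solution, then (F1) and Theorem 2 give $\Gamma'\ge m/(550\cdot2^{\alpha/2+4}K)$. ∎

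**Corollary 1.** *For $\Delta\ge2^{10}$, the supremum of $\rho(\boldsymbol\Lambda(\mathbf r))$ over schedulable demands in networks of range at most $\Delta$ is $\Theta(\log\Delta)$.*

*Proof:* The matrix $\boldsymbol\Lambda(\mathbf r)$ is linear in $\mathbf r$. The upper bound follows from Theorem 3 with $K=1$ and (F1). The lower bound follows from Lemma 4 and Theorem 2 with $K=1$. ∎

**Remark 3.** For networks of bounded range, including hexagonal layouts of any size, Theorem 3 shows that the single-band solution of [1] achieves a constant fraction of every schedulable demand.

**Remark 4.** We imposed the cap $\bar c$ on schedules only, so as to keep the NLCE unchanged. Both bounds remain valid if the bands are capped too, with load at most one in place of full load. Indeed, (8) uses only the rate $\gamma/(1+\gamma)\le\bar c$, and (13) uses only that the rate is at most the SINR.

## VII. Conclusion

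We have compared full-load operation with general scheduling in planar networks with path-loss exponent above two, nearest base station association and bounded spectral efficiency. One band loses a factor of order $\log\Delta$ in the worst case. Additional bands reduce this loss in inverse proportion to their number, up to $\log\Delta/\log^*\Delta$ bands, while the energy per nat stays within a factor of two of the interference-free minimum.

The results concern orders of growth, and the constants are large and not optimized. For more than $\log\Delta/\log^*\Delta$ bands we have proved only the upper bound $O(\log^*\Delta)$. Whether $\Gamma_K(\Delta)=O(1+\log\Delta/K)$ holds for all $K$ remains open.

## Appendix

**Lemma 5.** *Let $\mathbf v$ be $\theta$-sparse. For every point $z$, all integers $t$ and $T$, and every $\tau\ge0$:*

*(i)* $\displaystyle\sum_{j:\ t_j=t}v_j\phi_j(z)\le C\theta$;

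*(ii)* $\displaystyle\sum_{j:\ t_j<T,\ |s_j-z|\ge2^{T+\tau}}v_j\phi_j(z)\le C\theta\,2^{-(\alpha-2)\tau}$;

*(iii)* $\displaystyle\sum_{j:\ t_j<T}v_j\ell_j^\alpha\,(1+2^{-T}|s_j-z|)^{-\alpha}\le C\theta\,2^{\alpha T}$.

*Proof:* Consider weighted points with total weight at most $\theta'$ in every $t$-square. For an integer $h\ge0$, the annulus $h\le2^{-t}|y-z|<h+1$ meets at most $C(1+h)$ such squares. Hence, for $R\ge0$, the weighted sum of $(1+2^{-t}|y-z|)^{-\alpha}$ over the points $y$ with $|y-z|\ge R2^t$ is at most
$$C\theta'\sum_{h\ge\lfloor R\rfloor}(1+h)^{1-\alpha}\le C\theta'(1+R)^{2-\alpha}. \tag{14}$$

Taking $R=0$ gives (i). Taking $R=2^{T+\tau-t}$ and summing over $t<T$ gives (ii).

For (iii), the users of scale $t<T$ have demand at most $4^{T-t}\theta$ in each $T$-square, and satisfy $\ell_j<2^{t+1}$. By (14) applied to $T$-squares, they contribute at most $C\theta\,4^{T-t}2^{\alpha t}$. Since $\alpha>2$, the sum over $t<T$ is at most $C\theta2^{\alpha T}$. ∎

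The next lemma is a weighted version of the majority coloring theorem of Knox and Šámal [15] and of Girão, Kittipassorn and Popielarz [16]. We follow the proof in [15], with some slack that bounds the number of steps.

**Lemma 6.** *Let $\mathbf H\ge\mathbf 0$ be an $N\times N$ matrix with row sums at most $D>0$. Suppose each index has a list of at least $\kappa\ge1$ colors. Then each index can be given a color from its list so that, for every $\pi$, the sum of $H_{\pi\pi'}$ over the other indices $\pi'$ of the same color is at most $8D/\kappa$.*

*Proof:* Add a constant to all elements of each row of $\mathbf H/(2D)$ so as to obtain a stochastic matrix $\mathbf M$. Its elements are at least $1/(2N)$, so its stationary distribution satisfies $\mu_\pi\ge1/(2N)$. The symmetric weights
$$W_{\pi\pi'}=\mu_\pi M_{\pi\pi'}+\mu_{\pi'}M_{\pi'\pi}$$
have row sums $2\mu_\pi$.

Start with any choice from the lists. Suppose some index $\pi$ has weight above $4\mu_\pi/\kappa$ to the other indices of its color. Some color in its list carries weight at most $2\mu_\pi/\kappa$, and we switch $\pi$ to that color. The total weight of unordered pairs of equal color is at most one, and it falls by more than $1/(N\kappa)$. The process therefore stops within $N\kappa$ steps. At that point the claim follows from $W_{\pi\pi'}\ge\mu_\pi H_{\pi\pi'}/(2D)$. ∎
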